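\documentclass[11pt,a4paper]{article}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{times,geometry,amsmath,amssymb}
\newcommand{\T}{^{\top}}
\newcommand{\inv}{^{-1}}
\newcommand{\SN}{\mathrm{SN}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\K}{\mathcal{K}}
\def\biblioitem{\par \vskip 1ex \noindent \hangindent=2em \hangafter=1}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{A short proof that invariant co-ordinates give the canonical form of scale mixtures of skew-normal distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Capitanio (2012) showed that a scale mixture of skew-normal distributions can be brought to canonical form by diagonalizing two scatter matrices simultaneously. A simpler proof is given, in which no eigenspace and no moment of order higher than two is computed. It rests on two observations: a matrix $aa\T$ is diagonal only if $a$ has at most one non-zero entry, and all the scatter matrices of the distribution lie in a linear space of dimension two. The argument covers every pair of non-proportional scatter matrices. Short derivations of the related results on the Mardia indices and on the mode are included.
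\end{abstract}

\vspace{2ex}\noindent\emph{Key-words:} canonical form, invariant co-ordinate selection, Mardia indices, mode, scale mixtures, scatter matrix, skew-normal distribution.

\section{Introduction}

The skew-normal distribution of Azzalini and Dalla Valle (1996) and its scale mixtures, introduced by Branco and Dey (2001), are widely used models for asymmetric multivariate data. Their asymmetry is confined to one direction. Azzalini and Capitanio (1999) expressed this fact, in the skew-normal case, through an affine transform which leaves only one component skewed, called the canonical form. Loperfido (2010) and Arevalillo and Navarro (2018) related the skewed direction to projections of maximal skewness, while Abdi \emph{et al.} (2021) and Zuo \emph{et al.} (2023) obtained canonical forms for other families.

Capitanio (2012) extended the canonical form to scale mixtures. Her main result is that it is an invariant co-ordinate system in the sense of Tyler \emph{et al.} (2009), so that it can be found from a spectral decomposition. This is stated for two pairs of scatter matrices: the scale and covariance matrices (her Proposition~2, and its extension after her Definition~2), and the covariance matrix with a kurtosis matrix (her Proposition~6). The skew-normal case is also presented in Azzalini and Capitanio (2014, Chapter~5); the comparisons made here refer to the original paper. There the first pair is handled by finding the eigenvalues and eigenspaces of $\Omega\inv\Sigma$, deducing the rows of the inverse transform and then evaluating the new shape parameter. The second pair requires a list of moments of the canonical form and a separate argument on eigenvectors.

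The present note replaces these steps with two short arguments. For the first pair, the result is read from the off-diagonal entries of one covariance matrix (Proposition~\ref{p:sn}). Every other pair is reduced to the first by counting dimensions (Proposition~\ref{p:main}), which also confirms Capitanio's expectation that the choice of the pair is immaterial. The kurtosis matrix is then a special case, and none of its entries is needed. The complete proof, starting from the density function, is in Sections~\ref{s:sn} and~\ref{s:pairs}. Section~\ref{s:prop} shows that a degenerate case set aside in the original proof does have to be excluded. Sections~\ref{s:mardia} and~\ref{s:mode} deal with the Mardia indices and the mode.

\section{Skew-normal variates in canonical form}\label{s:sn}

Let $\Omega$ be a positive definite $d\times d$ matrix, $\omega$ the diagonal matrix with entries $\Omega_{ii}^{1/2}$, and $\eta=\omega\inv\alpha$. We write $Z\sim\SN_d(\xi,\Omega,\alpha)$ when $Z$ has density
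\[
2\,\phi_d(z-\xi;\Omega)\,\Phi\{\eta\T(z-\xi)\},
\]
where $\phi_d(\cdot\,;\Omega)$ is the $N_d(0,\Omega)$ density and $\Phi$ is the $N(0,1)$ distribution function. Put $\alpha_*=(\eta\T\Omega\eta)^{1/2}$ and $e_1=(1,0,\ldots,0)\T$. For a non-singular matrix $H$, a change of variable shows that $X=H\T(Z-\xi)$ has density
\begin{equation}\label{f:dens}
2\,\phi_d(x;H\T\Omega H)\,\Phi(a\T x),\qquad a=H\inv\eta .
\end{equation}
If $H\T\Omega H=I_d$, then $HH\T=\Omega\inv$ and so $\|a\|=\alpha_*$.

\begin{definition}
The matrix $H$ is canonical if $H\T\Omega H=I_d$ and $H\inv\eta=\alpha_*e_1$. In this case $Z^*=H\T(Z-\xi)$ is a canonical form of $Z$.
\end{definition}

This agrees with the definition in Capitanio (2012), where $H=\omega\inv C\inv P$, with $C\T C=\omega\inv\Omega\omega\inv$ and $P$ orthogonal such that $P\T C\alpha=\alpha_*e_1$. By (\ref{f:dens}), the components of $Z^*$ are independent, the first is $\SN_1(0,1,\alpha_*)$ and the others are $N(0,1)$.

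Only the first two moments are required; they are well known and take two lines to obtain. Suppose $H\T\Omega H=I_d$ and let $U\sim N_d(0,I_d)$, so that $E\,g(X)=2E\{g(U)\Phi(a\T U)\}$. Since $\Phi(t)+\Phi(-t)=1$, we have $E\,g(X)=E\,g(U)$ for even $g$. Integration by parts gives $E(X)=2a\,E\,\phi(a\T U)$, with $\phi=\Phi'$. Hence
\begin{equation}\label{f:mom}
E(XX\T)=I_d,\qquad E(X)=c\,a,\qquad c=\left\{\frac{2}{\pi(1+\alpha_*^2)}\right\}^{1/2}>0 .
\end{equation}

\begin{proposition}\label{p:sn}
Let $Z\sim\SN_d(\xi,\Omega,\alpha)$ have mean $\mu$ and covariance matrix $\Sigma$. A matrix $H$, with first column $h_1$, is canonical if and only if
\[
H\T\Omega H=I_d,\qquad H\T\Sigma H=\mathrm{diag}(\lambda_1,\ldots,\lambda_d)\ \mbox{ with }\ \lambda_1\le\cdots\le\lambda_d,\qquad h_1\T(\mu-\xi)\ge0 .
\]
\end{proposition}

\noindent\emph{Proof.} Let $H\T\Omega H=I_d$. By (\ref{f:mom}),
\begin{equation}\label{f:key}
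H\T\Sigma H=I_d-c^2aa\T,\qquad h_1\T(\mu-\xi)=c\,a_1 .
\end{equation}
This matrix is diagonal if and only if $a_ia_j=0$ for all $i\ne j$, that is, $a$ has at most one non-zero entry. The ordering then says that such an entry is the first, and the last condition says that it is positive. Since $\|a\|=\alpha_*$, together they are equivalent to $a=\alpha_*e_1$. \emph{QED}

\medskip
Let $Q\Lambda Q\T$ be a spectral decomposition of $\Omega^{-1/2}\Sigma\,\Omega^{-1/2}$, with the eigenvalues in non-decreasing order. Then $H=\Omega^{-1/2}Q$ satisfies $H\T\Omega H=I_d$ and $H\T\Sigma H=\Lambda$. It is therefore canonical, once the arbitrary sign of the first eigenvector is chosen as in the proposition. In particular, canonical matrices exist. The same two equations define the invariant co-ordinates based on $\Omega$ and $\Sigma$, so Proposition~2 of Capitanio (2012) is proved.

\section{Scale mixtures and their invariant co-ordinates}

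From now on $Y=\xi+SZ$, where $Z\sim\SN_d(0,\Omega,\alpha)$ and $S>0$ is a scalar variable independent of $Z$. A canonical form of $Y$ is $Y^*=H\T(Y-\xi)=SZ^*$, with $H$ canonical. Thus Proposition~\ref{p:sn}, applied to $\Omega$ and $\Sigma_0=\var(Z)$, gives a canonical form of $Y$ with no assumption on $S$.

\subsection{Arbitrary pairs of scatter matrices}\label{s:pairs}

A scatter matrix is a positive definite matrix $V=V(Y)$, depending only on the distribution of $Y$, such that $V(A\T Y+b)=A\T V(Y)A$ for every non-singular $A$ and every $b$. By (\ref{f:dens}) the parameter $\Omega$ obeys the same rule, and it is counted among the scatter matrices.

\begin{proposition}\label{p:main}
Let $Y=\xi+SZ$ be as above.
\begin{itemize}
\item[(i)] If $E(S^2)<\infty$, Proposition~\ref{p:sn} also holds when $\mu$ and $\Sigma$ are the mean and the covariance matrix of $Y$.
\item[(ii)] A canonical matrix diagonalizes every scatter matrix of $Y$. Conversely, let $V_1$ and $V_2$ be non-proportional scatter matrices of $Y$, and let $H$ be non-singular with $H\T V_1H$ and $H\T V_2H$ diagonal. Then $H$ becomes canonical after its columns are reordered and multiplied by non-zero constants.
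\end{itemize}
\end{proposition}

\noindent\emph{Proof.} (i) The right-hand sides in (\ref{f:key}) become $E(S^2)I_d-E(S)^2c^2aa\T$ and $E(S)\,c\,a_1$. The additional positive factors do not affect the argument.

(ii) Let $G$ be canonical and $V$ a scatter matrix. Sign changes and permutations of the last $d-1$ components preserve the distribution of $G\T(Y-\xi)$, hence they preserve its scatter matrix $G\T VG$. The sign changes force the off-diagonal entries to vanish, and the permutations force the last $d-1$ diagonal entries to be equal. So $V$ belongs to the linear space
\[
\mathcal{L}=\{V:\ G\T VG=\mathrm{diag}(u,v,\ldots,v)\ \mbox{ for some real } u,v\},
\]
which has dimension at most two, and which contains $\Omega$ and $\Sigma_0$ by (\ref{f:key}). Not being proportional, $V_1$ and $V_2$ span $\mathcal{L}$. Therefore $H\T\Omega H$ and $H\T\Sigma_0H$ are diagonal too. Rescale, reorder and change the sign of the columns of $H$ so as to meet the three conditions of Proposition~\ref{p:sn} for $Z$. \emph{QED}

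\medskip
The use of sign changes and permutations to restrict a scatter matrix is a standard device; see Tyler \emph{et al.} (2009) and D\"umbgen \emph{et al.} (2015). The step which saves the calculations is the dimension count that follows it.

When $\alpha=0$ the symmetries involve all $d$ components, so every scatter matrix is a multiple of $\Omega$. Any $H$ with $H\T V_1H=I_d$ is then a multiple of a canonical matrix. The same is trivially true when $d=1$.

For $r=1,2$, and assuming $E(S^{2r+2})<\infty$, define the kurtosis matrix
\[
\K=E\left[\{(Y-\mu)\T\Sigma\inv(Y-\mu)\}^r\,(Y-\mu)(Y-\mu)\T\right],
\]
where $\mu=E(Y)$ and $\Sigma=\var(Y)$. Proposition~6 of Capitanio (2012) has $r=2$, while $r=1$ gives the usual matrix of fourth moments.

\begin{proposition}\label{p:K}
Let $Q'\Lambda'{Q'}\T$ be a spectral decomposition of $\Sigma^{-1/2}\K\Sigma^{-1/2}$, and let $H=\Sigma^{-1/2}Q'$. Suppose that $\K$ is not proportional to $\Sigma$, or that $\alpha=0$, or that $d=1$. Then, up to the order and the signs of its components, $H\T(Y-\xi)$ is a canonical form with each component scaled to unit variance.
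\end{proposition}

\noindent\emph{Proof.} The quadratic form in braces is affine invariant, so $\K$ is a scatter matrix. As $H\T\Sigma H=I_d$ and $H\T\K H=\Lambda'$, Proposition~\ref{p:main}(ii) or the remark after it applies. \emph{QED}

\medskip
The two qualifications are present in the original proof, although not in its statement: that proof sets aside proportional matrices, and determines the columns of $H$ up to constants. The scaling cannot be avoided, since for $\alpha\ne0$ the first component of $Y^*$ has a smaller variance than the others. It is undone by dividing each column $h_j$ by $(h_j\T\Omega h_j)^{1/2}$.

\subsection{The proportional case}\label{s:prop}

This subsection is not needed for the proofs; it shows that the hypothesis of Proposition~\ref{p:K} cannot be dropped. Let $\alpha\ne0$ and $d\ge2$. If $\K$ is proportional to $\Sigma$, every orthogonal $Q'$ is admissible. Then $H\inv\eta={Q'}\T\Sigma^{1/2}\eta$ can have $d$ non-zero entries, and the conclusion fails.

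To see that this can happen, take $d=r=2$. Let $W_1,W_2$ be the standardized components of $Y^*$, and let $\sigma_*^2<\sigma^2$ be the variances of $Y_1^*,Y_2^*$. Proportionality is equivalent to the vanishing of
\[
\Delta=E\{(W_1^2+W_2^2)^2(W_1^2-W_2^2)\},
\]
which depends continuously on the first six moments of $S$ and $Z_1^*$.

Consider first the limiting case where $Z_1^*=|U_1|$, with $U_1\sim N(0,1)$, and $S$ is Bernoulli with mean $p$. Put $b=(2/\pi)^{1/2}$ and $g(t)=t^6+t^4-3t^2-15$. The moments of $|U_1|$ are $b,1,2b,3,8b,15$, so that $E\,g(|U_1|)=0$, $E\,g'(|U_1|)=50b$ and $E\{|U_1|g'(|U_1|)\}=96$. As $p\to0$,
\[
p^2\Delta=E\,g\!\left(\frac{|U_1|-pb}{(1-pb^2)^{1/2}}\right)+O(p^5)=(48-50)\,b^2p+O(p^2).
\]
By continuity, $\Delta<0$ for some finite $\alpha_*>0$ and some strictly positive two-point variable $S$.

Keep this $\alpha_*$, and now take $S^{-2}\sim\chi^2_\nu/\nu$ with $\nu\downarrow6$. Then $E(S^6)\to\infty$ while the lower moments converge. The coefficient of $E(S^6)$ in $\Delta$ is $15(\sigma_*^{-6}-\sigma^{-6})+3\sigma_*^{-2}\sigma^{-2}(\sigma_*^{-2}-\sigma^{-2})$, which has a positive limit. Thus $\Delta>0$ for $\nu$ close to $6$, and a suitable mixture of the two distributions of $S$ gives $\Delta=0$.

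\section{The Mardia indices}\label{s:mardia}

Let $W$ be any affine transform of $Y$ with zero mean and identity covariance matrix, and let $W'$ be an independent copy. The indices of Mardia (1970) are
\[
\gamma_{1,d}=E\{(W\T W')^3\},\qquad \gamma_{2,d}=E(\|W\|^4)-d(d+2).
\]
Write $s_k=E(S^k)$, $\delta_*=\alpha_*/(1+\alpha_*^2)^{1/2}$ and $m=(2/\pi)^{1/2}\delta_*$, so that $m=E(Z_1^*)$ by (\ref{f:mom}). The component $Y_1^*$ has mean $\mu_*=s_1m$ and variance $\sigma_*^2=s_2-\mu_*^2$; denote its third and fourth standardized moments by $\gamma_1^*$ and $\beta_2^*$. The next result is Proposition~5 of Capitanio (2012). Her proof, like that of the skew-elliptical version in Zuo \emph{et al.} (2023), enumerates the mixed moments of the canonical form. This is avoided by treating the symmetric components as one block.

\begin{proposition}
Provided that $s_3$, respectively $s_4$, is finite,
\begin{align*}
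\gamma_{1,d}&=(\gamma_1^*)^2+3(d-1)\frac{m^2(s_3-s_1s_2)^2}{\sigma_*^2s_2^2},\\
\gamma_{2,d}&=\beta_2^*+2(d-1)\frac{s_4+m^2(s_1^2s_2-2s_1s_3)}{\sigma_*^2s_2}+(d^2-1)\frac{s_4}{s_2^2}-d(d+2).
\end{align*}
\end{proposition}

\noindent\emph{Proof.} Standardizing $Y^*$ gives $W=(W_1,RU\T)\T$, where $W_1=(SZ_1^*-s_1m)/\sigma_*$, $R=S/s_2^{1/2}$, and $U\sim N_{d-1}(0,I_{d-1})$ is independent of $(W_1,R)$. The variable $U\T U'$ is symmetric with variance $d-1$, and $\|U\|^2\sim\chi^2_{d-1}$. Hence
\begin{align*}
E\{(W_1W_1'+RR'\,U\T U')^3\}&=(\gamma_1^*)^2+3(d-1)\{E(W_1R^2)\}^2,\\
E\{(W_1^2+R^2\|U\|^2)^2\}&=\beta_2^*+2(d-1)E(W_1^2R^2)+(d^2-1)E(R^4).
\end{align*}
It remains to insert $E(Z_1^*)=m$ and $E(Z_1^{*2})=1$. \emph{QED}

\medskip
For the skew $t$ distribution, where $S^{-2}\sim\chi^2_\nu/\nu$, one has $s_2=\nu/(\nu-2)$ and $s_3=s_1\nu/(\nu-3)$. The second term of $\gamma_{1,d}$ is then $3(d-1)\mu_*^2/\{(\nu-3)^2\sigma_*^2\}$; the square on $\nu-3$ is missing in Capitanio (2012).

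\section{The mode}\label{s:mode}

For $\alpha=0$ the mode is $\xi$, so assume $\alpha\ne0$ and define $\delta$ by $\omega\delta=\Omega\eta/(1+\alpha_*^2)^{1/2}$. Let $T_1$ and $t_1$ be the distribution function and the density of Student's $t$ with $\nu+d$ degrees of freedom. By Azzalini and Capitanio (2003, expression 26), the canonical form of a skew $t$ variate has density proportional to
\begin{equation}\label{f:st}
(\nu+\|x\|^2)^{-(\nu+d)/2}\;T_1\!\left\{\alpha_*x_1\left(\frac{\nu+d}{\nu+\|x\|^2}\right)^{1/2}\right\}.
\end{equation}
The following statement collects Propositions~7 and~8 of Capitanio (2012) and her closing remark. Uniqueness for the skew $t$ was also proved by Azzalini and Regoli (2012).

\begin{proposition}
Every mode of $Y$ has the form $\xi+(y_0/\delta_*)\,\omega\delta$ with $y_0\ge0$. The mode is unique for the skew-normal distribution, where $y_0$ is the mode of $\SN_1(0,1,\alpha_*)$. It is also unique for the skew $t$ distribution, where $y_0$ is the only root of
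\begin{equation}\label{f:mode}
y(\nu+d)^{1/2}\,T_1(w)=\nu\alpha_*(\nu+y^2)^{-1/2}\,t_1(w),\qquad w=\alpha_*y\left(\frac{\nu+d}{\nu+y^2}\right)^{1/2}.
\end{equation}
\end{proposition}

\noindent\emph{Proof.} The density $f$ of $Y^*$ is proportional to $\psi(\|x\|^2,x_1)$, where
\[
\psi(q,t)=E\left\{S^{-d}e^{-q/(2S^2)}\,\Phi(\alpha_*t/S)\right\}.
\]
For $q>0$ this function is smooth, with partial derivatives $\psi_q<0<\psi_t$. At a stationary point $x\ne0$ we have $2\psi_q\,x+\psi_t\,e_1=0$, so every mode of $Y^*$ is $y_0e_1$ with $y_0\ge0$. The inverse transform is $Y=\xi+\Omega HY^*$, and $\Omega He_1=\Omega\eta/\alpha_*=\omega\delta/\delta_*$. This proves the first claim.

In the two special cases $f$ is continuous and vanishes at infinity, so a mode exists. On the half-line $\{ye_1:y\ge0\}$, it is proportional to
\[
e^{-y^2/2}\,\Phi(\alpha_*y)\qquad\mbox{and}\qquad(1-u^2)^{(\nu+d)/2}\,T_1\{\alpha_*(\nu+d)^{1/2}u\},
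\]
respectively, on putting $u=y/(\nu+y^2)^{1/2}\in[0,1)$ in (\ref{f:st}). Since $\Phi$ and $T_1$ are positive and concave on $[0,\infty)$, these functions of $y$ and of $u$ are strictly log-concave. Both have a positive derivative at $0$, so each has exactly one stationary point, its maximum. The first is proportional to the $\SN_1(0,1,\alpha_*)$ density. Equating the derivative of the second to zero gives (\ref{f:mode}), which has no root with $y\le0$. \emph{QED}

\medskip
Capitanio (2012) left open whether the mode is unique for a general $S$. It need not be. If $S$ takes the values $1$ and $L$, then $f(ye_1)$ is proportional to $g(y)+\rho\,g(y/L)$, where $g(y)=\phi(y)\Phi(\alpha_*y)$ and any $\rho>0$ can be obtained by choosing the two probabilities. Let $g_0=g(0)$ and $g_1=\max g>g_0$. As $L\to\infty$, the maximum over $[0,L^{1/2}]$, the value at $L^{1/2}$ and the maximum over $[L^{1/2},\infty)$ tend to
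\[
g_1+\rho g_0,\qquad \rho g_0,\qquad \rho g_1,
\]
uniformly for bounded $\rho$. The first limit exceeds the third for small $\rho$, and the opposite holds for large $\rho$. Hence, for large $L$, some $\rho$ makes the two maxima equal and greater than the value at $L^{1/2}$. The density then attains its global maximum at two distinct points.

\subsection*{References}

\biblioitem Abdi, M., Madadi, M., Balakrishnan, N. \& Jamalizadeh, A. (2021). Family of mean-mixtures of multivariate normal distributions: properties, inference and assessment of multivariate skewness. \emph{J. Multivariate Anal.} \textbf{181}, 104679.

\biblioitem Arevalillo, J.~M. \& Navarro, H. (2018). Maximal skewness projections for scale mixtures of skew-normal vectors. arXiv:1806.08144.

\biblioitem Azzalini, A. \& Capitanio, A. (1999). Statistical applications of the multivariate skew normal distribution. \emph{J. Roy. Statist. Soc., B} \textbf{61}, 579--602.

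\biblioitem Azzalini, A. \& Capitanio, A. (2003). Distributions generated by perturbation of symmetry with emphasis on a multivariate skew $t$-distribution. \emph{J. Roy. Statist. Soc., B} \textbf{65}, 367--389.

\biblioitem Azzalini, A. \& Capitanio, A. (2014). \emph{The Skew-Normal and Related Families}. Cambridge University Press.

\biblioitem Azzalini, A. \& Dalla Valle, A. (1996). The multivariate skew-normal distribution. \emph{Biometrika} \textbf{83}, 715--726.

\biblioitem Azzalini, A. \& Regoli, G. (2012). Some properties of skew-symmetric distributions. \emph{Ann. Inst. Statist. Math.} \textbf{64}, 857--879.

\biblioitem Branco, M.~D. \& Dey, D.~K. (2001). A general class of multivariate skew-elliptical distributions. \emph{J. Multivariate Anal.} \textbf{79}, 99--113.

\biblioitem Capitanio, A. (2012). On the canonical form of scale mixtures of skew-normal distributions. arXiv:1207.0797. Published in \emph{Statistica} \textbf{80}(2), 2020; the numbering used here is that of the arXiv version.

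\biblioitem D\"umbgen, L., Pauly, M. \& Schweizer, T. (2015). M-functionals of multivariate scatter. \emph{Statist. Surveys} \textbf{9}, 32--105.

\biblioitem Loperfido, N. (2010). Canonical transformations of skew-normal variates. \emph{TEST} \textbf{19}, 146--165.

\biblioitem Mardia, K.~V. (1970). Measures of multivariate skewness and kurtosis with applications. \emph{Biometrika} \textbf{57}, 519--530.

\biblioitem Tyler, D.~E., Critchley, F., D\"umbgen, L. \& Oja, H. (2009). Invariant co-ordinate selection (with discussion). \emph{J. Roy. Statist. Soc., B} \textbf{71}, 549--592.

\biblioitem Zuo, B., Balakrishnan, N. \& Yin, C. (2023). An analysis of multivariate measures of skewness and kurtosis of skew-elliptical distributions. arXiv:2311.18176.

\end{document}
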